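\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GD}{\mathsf{GD}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Linear Dependence Makes Extra Heads Redundant\\ in Linear Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-context learning (ICL) is often studied through linear self-attention (LSA), which can carry out a step of gradient descent (GD) on the examples in its prompt. For $d$-dimensional regression with a non-zero prior mean, Xie, Yuan, Rossi and Hannagan proved that the optimal risk of multi-head LSA cannot improve beyond $d+1$ heads. We prove their theorem by one substitution: with more heads the value vectors are linearly dependent, so one head can be absorbed into the others. A separate short argument gives the optimal risk exactly. It shows that $d$ heads suffice, that fewer do not when the initial guess is misaligned with the prior, and that the gap to one-step GD is $2/(Cd+2)$ times the mean squared misalignment at context size $C$. We also prove their stationarity theorem for $y_q$-LSA without computing a gradient. Finally, we show that their claim that the infinite-context risk of multi-head LSA has no stationary point is false.
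\end{abstract}

\section{Introduction}

A large language model can often solve a new task from a few examples in its prompt, with its weights held fixed \citep{brown}. This ability is called in-context learning (ICL). Linear regression is a standard test case \citep{garg}, and on it one layer of linear self-attention (LSA) can perform one step of gradient descent (GD) \citep{oswald}.

\citet{xie} examine this correspondence when the regression weights have a non-zero mean and the query token carries an \emph{initial guess} $y_q$ of its label. Their Theorem~1, the bound announced in their abstract, says that $d+2$ heads achieve the same optimal risk as $d+1$. We take it as their main theorem. Its proof encodes the model as a tuple of matrices in a space of dimension $(d+1)^3$, counts parameters, and constructs heads realizing every tuple. This prompts the question: \emph{can one see directly why a head is redundant?}

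One can. A head depends linearly on a single value vector in $\R^{d+1}$, and any $d+2$ such vectors are dependent. There is no need to describe the set of all models.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the head bound of \citet{xie} by eliminating a dependent head (Theorem~\ref{thm:head}). The proof gives equality of the hypothesis classes and uses no other result of this paper or of theirs.
\item We compute the optimal risk at every context size, and show that the sharp threshold for the risk is $d$ heads (Theorem~\ref{thm:risk}). This is a second, independent proof of their theorem.
\item We give a counterexample to their Theorem~2, on the absence of stationary points (Corollary~\ref{cor:counter}). The limitation it was meant to express, that heads alone cannot close the gap to GD, follows at every finite context size from Theorem~\ref{thm:risk}.
\item We give a short proof of their Theorem~4, on $y_q$-LSA, and of the global optimality that they conjectured (Theorem~\ref{thm:yq}).
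\end{enumerate}

\paragraph{Scope.}
The architecture and data model are those of \citet{xie}. All proofs are self-contained, and citations serve only as attribution.

\subsection{Related Work}

For a centered prior, \citet{ahn}, \citet{mahankali} and \citet{zfb} show that the optimal single head performs a step of GD, possibly preconditioned. The reduced form \eqref{eq:normal} of a head is standard in that literature and is also used by \citet{xie}. For a non-zero prior mean, \citet{zwb} prove a lower bound on the gap between one head and GD with a learned initialization. They also show that a linear transformer block (LTB), which adds a linear perceptron to LSA, closes this gap.

For several heads, \citet{yau} write linear attention as a linear predictor in cubic features and recover heads from a singular value decomposition. \citet{dynamics} use a related feature map to study training dynamics. The arguments of \citet{yau} and \citet{xie} are the closest to ours that we know.

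\section{Preliminaries}

A prompt consists of $C\ge1$ examples $(x_i,y_i)\in\R^d\times\R$, a query $x_q\in\R^d$ and an initial guess $y_q\in\R$. Its tokens and its embedding matrix are
\[
z_i=\begin{bmatrix}x_i\\y_i\end{bmatrix},\qquad
z=\begin{bmatrix}x_q\\y_q\end{bmatrix},\qquad
E=\begin{bmatrix}z_1&\cdots&z_C&z\end{bmatrix}.
\]
We write $e_1,\dots,e_{d+1}$ for the standard basis of $\R^{d+1}$, and set
\[
S=\frac1C\sum_{i=1}^C x_ix_i^\top,\qquad G=\frac1C\sum_{i=1}^C z_iz_i^\top .
\]

\paragraph{Linear regression tasks.}
Fix a prior mean $w_\star\in\R^d$. Let $\eps,x_q,x_1,\dots,x_C$ be independent $\mathcal N(0,I_d)$ vectors. The task is $\widehat w=w_\star+\eps$, the labels are $y_i=\widehat w^\top x_i$, and the target is $y=\widehat w^\top x_q$. On such data,
\begin{equation}\label{eq:G}
G=\begin{bmatrix}S&S\widehat w\\ \widehat w^\top S&\widehat w^\top S\widehat w\end{bmatrix}.
\end{equation}
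The guess $y_q$ may be any fixed square-integrable function of $x_q$. The usual choice is $y_q=0$.

\paragraph{A linear self-attention.}
A head has four trainable matrices $W^P,W^V,W^K,W^Q$ of size $(d+1)\times(d+1)$. With the mask $W^M=\diag(I_C,0)$, it outputs
\[
\mathrm{head}(E)=\tfrac1C\,W^PW^VEW^ME^\top(W^K)^\top W^QE .
\]
Let $b^\top$ be the last row of $W^PW^V$ and let $A=(W^K)^\top W^Q$. We call $b\in\R^{d+1}$ the \emph{value vector}. Since $\frac1C EW^ME^\top=G$, the bottom right entry of the output is
\begin{equation}\label{eq:normal}
[\mathrm{head}(E)]_{-1,-1}=b^\top GAz .
\end{equation}
Every pair $(b,A)$ occurs: take $W^P=W^K=I_{d+1}$, $W^V=e_{d+1}b^\top$ and $W^Q=A$.

\paragraph{ICL risk.}
The risk of a predictor $f$ is $\cR(f)=\E[(f(E)-y)^2]$. The baseline is one step of GD from $w_\star$ with step size $\eta$:
\begin{equation}\label{eq:gd}
f_{\GD,\eta}=\Big(w_\star-\frac\eta C\sum_{i=1}^C(w_\star^\top x_i-y_i)x_i\Big)^{\!\top}x_q=(w_\star+\eta S\eps)^\top x_q .
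\end{equation}

\section{Multi-Head Linear Self-Attention}\label{sec:multi}

Let $\cF_H$ be the class of $H$-head predictors. By \eqref{eq:normal}, it consists of the functions
\begin{equation}\label{eq:multi}
f(E)=\Big[E+\sum_{h=1}^H\mathrm{head}_h(E)\Big]_{-1,-1}=y_q+\sum_{h=1}^H b_h^\top GA_hz
\end{equation}
with arbitrary $b_h$ and $A_h$. We begin with the main theorem.

\begin{theorem}[{\citealp[Theorem 1]{xie}}]\label{thm:head}
For every $H\ge d+2$ we have $\cF_H=\cF_{H-1}$. In particular,
\[
\inf_{f\in\cF_{d+1}}\cR(f)=\inf_{f\in\cF_{d+2}}\cR(f).
\]
\end{theorem}

The proof, in Appendix~\ref{app:head}, is a single identity. One value vector is a linear combination of the others. Adding the corresponding multiples of its key--query matrix to the other heads lets us delete that head.

\paragraph{Relation to earlier work.}
\citet{xie} and \citet{yau} also rely on the bilinearity of \eqref{eq:normal}. Both first map the model to a larger linear space and then rebuild a set of heads from its image. The former do so row by row; their parameter count is not logically needed. The latter use a singular value decomposition, which gives $(d+1)^2$ heads for the full output token and would give $d+1$ for one coordinate. Our proof needs neither the larger space nor the reconstruction. Its elimination step is classical linear algebra, familiar from the proof of Carath\'eodory's theorem.

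\medskip
Next we determine the value at which the risk saturates. Define the \emph{misalignment} $\delta=y_q-w_\star^\top x_q$ and the constants
\[
\eta_\star=\frac{C}{C+d+1},\qquad \gamma=\frac{C}{Cd+2},\qquad \cR_{\GD}=\frac{d(d+1)}{C+d+1}.
\]

\begin{theorem}\label{thm:risk}
The predictor $f_\star=y_q+\eta_\star x_q^\top S\eps-\gamma\tr(S)\,\delta$ is computed by $d$ heads. For every $H$ and every $f\in\cF_H$,
\begin{equation}\label{eq:pyth}
\cR(f)=\cR_{\GD}+\frac{2\,\E[\delta^2]}{Cd+2}+\E[(f-f_\star)^2].
\end{equation}
Hence $\min_{\cF_H}\cR=\cR_{\GD}+2\,\E[\delta^2]/(Cd+2)$ for all $H\ge d$. If $H<d$ and $\E[\delta^2]>0$, then $\inf_{\cF_H}\cR$ is strictly larger.
\end{theorem}

When $\delta=0$ we have $f_\star=f_{\GD,\eta_\star}$, so $\cR_{\GD}$ is the risk of this GD step. The proof is in Appendix~\ref{app:risk}, and its idea is as follows. To repair a misaligned guess, the model has to subtract $\delta$ whatever the context is. The heads are linear in $G$, so they can only approximate the constant $1$ that should multiply $\delta$. The best approximation is $\gamma\tr S$. It takes $d$ heads and has mean squared error $2/(Cd+2)$.

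\paragraph{Relation to earlier work.}
Writing the risk as a constant plus a squared distance, with sign symmetry removing cross terms, is the method of \citet{mahankali} for one head and $w_\star=0$. The additional ingredient here is the trace term. \citet{zwb} bound the gap from below for one head and $y_q=0$, whereas \eqref{eq:pyth} is an identity for any number of heads and any guess.

\medskip
Finally we consider $C\to\infty$. Let $\theta$ collect the trainable parameters, and let $\bar f$ be obtained from \eqref{eq:multi} by replacing $S$ with $I_d$ in \eqref{eq:G}.

\begin{lemma}\label{lem:limit}
We have $\cR=\cR_\infty+V/C$, where $\cR_\infty=\E[(\bar f-y)^2]$ and $V$ are polynomials in $\theta$ that do not depend on $C$. This also holds when $y_q=w^\top x_q$ and $w$ is part of $\theta$. At any $\theta$ for which $\bar f=y$, the function $\cR_\infty$ has a global minimum, $\nabla\cR_\infty=0$, and $\nabla\cR=O(1/C)$.
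\end{lemma}

In particular $\nabla\cR\to\nabla\cR_\infty$. Stationarity as $C\to\infty$ therefore has the same meaning whether the limit is taken before or after differentiating.

\begin{corollary}\label{cor:counter}
Let $y_q=0$, let $H\ge1$, and let $w_\star$ be arbitrary. Set the four matrices of the first head to $I_{d+1}$ and all other matrices to zero. This is a stationary point and a global minimizer of $\cR_\infty$.
\end{corollary}

Theorem~2 of \citet{xie} asserts that no non-trivial stationary point exists as $C\to\infty$ when $w_\star\ne0$, so it is false as stated. Step~2 of its proof factors $\E[z_1z_1^\top\otimes z_2z_2^\top]$ into a product of expectations. The two tokens share $\widehat w$, however, and are independent only conditionally on it. The corollary agrees with the remark of \citet{zwb} that LSA remains consistent under a non-zero prior mean.

\section{$y_q$-Linear Self-Attention}\label{sec:yq}

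\subsection{Formulation of $y_q$-LSA}

\begin{definition}[\citealp{xie}]
The $y_q$-LSA model is single-head LSA with $y_q=w^\top x_q$, where $w\in\R^d$ is trained together with the four matrices.
\end{definition}

The GD weights, which go back to \citet{oswald}, are
\begin{equation}\label{eq:weights}
W^V=\begin{bmatrix}0&0\\w_\star^\top&-1\end{bmatrix},\quad
W^K=W^Q=\begin{bmatrix}I_d&0\\0&0\end{bmatrix},\quad
W^P=-\eta I_{d+1},\quad w=w_\star .
\end{equation}
They give $b^\top=\eta(-w_\star^\top,1)$ and $Az=(x_q^\top,0)^\top$. By \eqref{eq:G} and \eqref{eq:multi}, the model then computes $f_{\GD,\eta}$.

\citet{xie} print $W^P=-(\eta/C)I_{d+1}$, but their derivation counts the factor $1/C$ only once, as we do. The point whose stationarity they verify is \eqref{eq:weights} with $\eta=1$.

\subsection{Analysis of $y_q$-LSA}

\begin{theorem}\label{thm:yq}
For $y_q$-LSA with any prior mean $w_\star$, the following hold.
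\begin{enumerate}
\item[(a)] The weights \eqref{eq:weights} with $\eta=1$ are a stationary point and a global minimizer of $\cR_\infty$, and $\nabla\cR=O(1/C)$ there. No other $\eta$ gives a stationary point of $\cR_\infty$.
\item[(b)] For every finite $C$, the weights \eqref{eq:weights} with $\eta=\eta_\star$ are a global minimizer of $\cR$. Every global minimizer has $w=w_\star$ and computes $f_{\GD,\eta_\star}$ almost surely.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:yq}. The reason for (a) is that the limiting risk is non-negative and vanishes at these weights.

\paragraph{Relation to earlier work.}
The stationarity in (a) is Theorem~4 of \citet{xie}. They prove it by evaluating four families of partial derivatives with Gaussian moment formulas, and they leave global optimality as a conjecture. For $d\ge2$, the optimality in (b) can also be deduced from the description of optimal LTBs by \citet{zwb}, because $y_q$-LSA is a special LTB.

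\section{Comparison with Experiments}

We ran no experiments, but Theorem~\ref{thm:risk} accounts for three trends reported by \citet{xie}. They observe a gap to GD that grows linearly with the squared size of the prior mean, of the linear part of the guess, and of its offset. For $y_q=w^\top x_q+c$ and $H\ge d$, the optimal gap is
\[
\frac{2}{Cd+2}\big(\|w-w_\star\|^2+c^2\big).
\]
In their setting $d=C=10$, the formulas give $\cR_{\GD}=110/21$ and a slope of $1/51$ in all three cases. These are population optima, which a finite training run need not reach.

\section{Conclusion}

The bound of $d+1$ heads follows from one linear dependence among value vectors. On Gaussian regression tasks $d$ heads already reach the optimal risk, and the remaining gap to GD is an explicit multiple of the mean squared misalignment. A trainable guess removes this gap with one head.

\paragraph{Limitations.}
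Theorem~\ref{thm:head} holds for any data and any loss, but it uses linear attention with unrestricted key--query matrices. Theorem~\ref{thm:risk} uses the isotropic Gaussian model and does not give the value of the optimal risk for $H<d$ under a misaligned guess. We do not study the convergence of training.

\appendix

\section{Proofs of Section~\ref{sec:multi}}

\subsection{Proof of Theorem~\ref{thm:head}}\label{app:head}

The claim is that $\cF_H=\cF_{H-1}$ whenever $H\ge d+2$.

\begin{proof}
The $H$ vectors $b_h\in\R^{d+1}$ in \eqref{eq:multi} are linearly dependent, so after renumbering the heads, $b_H=\sum_{h<H}c_hb_h$ for some scalars $c_h$. Then, for every input,
\[
\sum_{h\le H}b_h^\top GA_hz=\sum_{h<H}b_h^\top G\,(A_h+c_hA_H)\,z .
\]
Thus $\cF_H\subseteq\cF_{H-1}$. Appending a zero head gives the reverse inclusion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

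\begin{proof}
\textbf{Step 1: $d$ heads compute $f_\star$.}
Let $u=(-w_\star^\top,1)^\top$, so that $u^\top z=\delta$. For $1\le h\le d$ take
\[
b_h=e_h,\qquad A_h=\eta_\star ue_h^\top-\gamma e_hu^\top .
\]
By \eqref{eq:G}, $b_h^\top GA_hz=\eta_\star(S\eps)_h(x_q)_h-\gamma S_{hh}\delta$. Summing over $h$ gives $f_\star-y_q$.

\medskip\noindent
\textbf{Step 2: The error of $f_\star$ is orthogonal to every head.}
Put $t=1-\gamma\tr S$ and $T=I_d-\eta_\star S$. Since $y=y_q-\delta+x_q^\top\eps$,
\begin{equation}\label{eq:resid}
f_\star-y=t\,\delta-x_q^\top T\eps .
\end{equation}
A standard Gaussian vector satisfies $\E[\|x\|^2xx^\top]=(d+2)I_d$. Separating equal and distinct sample indices gives
\[
\E[\tr(S)S]=\frac{(d+2)+(C-1)d}{C}I_d=\frac{I_d}{\gamma},\qquad
\E[S^2]=\frac{(d+2)+(C-1)}{C}I_d=\frac{I_d}{\eta_\star}.
\]
As $\E[S]=I_d$, this says that
\begin{equation}\label{eq:orth}
\E[tS]=0,\qquad \E[TS]=0 .
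\end{equation}
By \eqref{eq:G}, each entry of $G$ is a fixed linear combination of the entries of $S$, $S\eps$ and $\eps^\top S\eps$. The variable $t$ is orthogonal in $L^2$ to all three: condition on $\eps$ and use \eqref{eq:orth}. The entries of $T\eps$ are orthogonal to the first and third by the symmetry $\eps\mapsto-\eps$. They are orthogonal to the second because $\E[T\eps\eps^\top S]=\E[TS]=0$.

Since $x_q$ is independent of $(S,\eps)$, it follows from \eqref{eq:resid} that $\E[(f_\star-y)G\mid x_q]=0$. For fixed $x_q$, the difference $f-f_\star$ is linear in $G$, by \eqref{eq:multi} and Step~1. Therefore
\[
\cR(f)=\cR(f_\star)+\E[(f-f_\star)^2].
\]

\medskip\noindent
\textbf{Step 3: The risk of $f_\star$.}
By \eqref{eq:orth}, $\E[t^2]=\E[t]=1-\gamma d$ and $\E[T^2]=\E[T]=(1-\eta_\star)I_d$. The two terms of \eqref{eq:resid} are orthogonal, because $\eps$ is centered and independent of $(S,x_q)$. Hence
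\[
\cR(f_\star)=(1-\gamma d)\,\E[\delta^2]+d(1-\eta_\star)=\frac{2\,\E[\delta^2]}{Cd+2}+\cR_{\GD}.
\]
This proves \eqref{eq:pyth}. Together with Step~1, it gives the minimum for $H\ge d$.

\medskip\noindent
\textbf{Step 4: Fewer heads do not suffice.}
Let $f\in\cF_H$ with $H<d$. The $H$ homogeneous linear equations $(v^\top,w_\star^\top v)\,b_h=0$ have a unit solution $v\in\R^d$. For fixed $x_q$, regard $p=f-f_\star$ as a polynomial of degree at most four in $(x_1,\dots,x_C,\eps)$. At the point $(v,\dots,v,0)$, which has norm $\sqrt C$, we have $b_h^\top G=0$ for all $h$ and $\tr S=1$. Thus $p=\gamma\delta$ at that point.

On the finite-dimensional space of polynomials of degree at most four, the Gaussian $L^2$ norm is equivalent to the supremum norm over the closed ball of radius $\sqrt C$. So there is $\kappa>0$, depending only on $C$ and $d$, such that
\[
\E[(f-f_\star)^2\mid x_q]\ge\kappa\gamma^2\delta^2 .
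\]
The last term of \eqref{eq:pyth} is therefore at least $\kappa\gamma^2\E[\delta^2]$, uniformly over $f\in\cF_H$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:limit}}

\begin{proof}
Condition on $(\widehat w,x_q)$, which fixes $y$ and $z$. Then $f$ is the average of $C$ independent copies of $\phi=y_q+\sum_h b_h^\top z_1z_1^\top A_hz$, whose conditional mean is $\bar f$. The bias--variance decomposition gives
\[
\cR(f)=\E[(\bar f-y)^2]+\frac1C\,\E[(\phi-\bar f)^2].
\]
Both $\phi$ and $\bar f$ are polynomials in $\theta$ with square-integrable coefficients that do not involve $C$, also when $y_q=w^\top x_q$ is trained. So both expectations are polynomials in $\theta$ independent of $C$. If $\bar f=y$, the non-negative polynomial $\cR_\infty$ vanishes at $\theta$. It has a global minimum there, so $\nabla\cR_\infty=0$ and $\nabla\cR=\nabla V/C$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:counter}}

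\begin{proof}
Here $b_1=e_{d+1}$, $A_1=I_{d+1}$ and $y_q=0$, so $f=\widehat w^\top Sx_q$. Hence $\bar f=\widehat w^\top x_q=y$, and Lemma~\ref{lem:limit} applies.
\end{proof}

\section{Proofs of Section~\ref{sec:yq}}

\subsection{Proof of Theorem~\ref{thm:yq}}\label{app:yq}

\begin{proof}
(a) By \eqref{eq:gd}, the weights \eqref{eq:weights} give $\bar f=(w_\star+\eta\eps)^\top x_q$. For $\eta=1$ this equals $y$, and Lemma~\ref{lem:limit} applies. In general $\cR_\infty=d(\eta-1)^2$ along this line of weights, so no other point of the line is stationary.

(b) Apply \eqref{eq:pyth} for each $w$, with $\E[\delta^2]=\|w-w_\star\|^2$. It gives $\cR(f)\ge\cR_{\GD}$, with equality exactly when $w=w_\star$ and $f=f_\star$ almost surely. For $w=w_\star$ we have $f_\star=f_{\GD,\eta_\star}$, which is computed by the weights \eqref{eq:weights} with $\eta=\eta_\star$.
\end{proof}

\end{document}
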